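# Non-Asymptotic Analysis for Actor-Critic without Mixing: Optimal Sample Complexity and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic (AC) methods improve a parameterized policy along a gradient estimated from the agent's own experience. For average-reward problems with a single sample trajectory, existing guarantees for general policy classes depend on a mixing time or a hitting time of the state process. This paper removes that dependence and determines the cost of doing so. We assume only that, from every initial state, the expected $n$-step average reward of each policy is within $(H/n)^\alpha$ of its limit. The state process need not mix or have a stationary distribution. For $\alpha>1/2$, we prove that the policy gradient exists and can be estimated from any state. A simple AC algorithm then reaches squared gradient norm $\epsilon$ with $\widetilde{\mathcal O}\big(\Delta H(H/\epsilon)^{3\alpha/(2\alpha-1)}\big)$ samples, where $\Delta$ is the initial optimality gap. This bound is dimension-free and has no critic approximation error. We prove a matching lower bound for all algorithms. In particular, when $\alpha=1$, which covers bias span at most $H$, the minimax sample complexity is $\widetilde\Theta(\Delta H^4\epsilon^{-3})$. We also obtain matching bounds for global optimality under gradient domination. The threshold is sharp: at $\alpha=1/2$ the gradient may fail to exist, and no polynomial sample complexity is possible even when it does.

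## 1 Introduction

Actor-critic (AC) algorithms (Konda & Tsitsiklis, 2003) are a standard approach to continuing tasks, in which the agent follows one trajectory and cannot reset the environment. The critic evaluates the current policy, and the actor uses this evaluation to take a gradient step. The approach rests on the policy gradient theorem (Sutton et al., 1999), which writes the gradient as an expectation under the stationary distribution of the policy.

Non-asymptotic analyses follow the same route, and therefore need the trajectory to approach that distribution. Wang et al. (2024) showed that compatible function approximation removes the critic's approximation error. They obtained sample complexities $\widetilde{\mathcal O}(\epsilon^{-2})$ for stationarity and $\widetilde{\mathcal O}(\epsilon^{-3})$ for global optimality under uniform geometric ergodicity. Later work improved the global rate (Ganesh et al., 2025) and allowed periodic unichain models (Ganesh & Aggarwal, 2025). All of these results require the state distribution, or its time average, to converge in total variation.

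This requirement fails in very simple systems. Let $s_{t+1}=(s_t+a_t)/2$ on $[0,1]$, where the actions $a_t\in\{0,1\}$ are independent coin flips. The law of $s_t$ has finite support and the stationary law has no atoms, so their total variation distance never decreases. Yet the expected average of any 1-Lipschitz reward is within $2/n$ of its limit after $n$ steps. This paper asks whether convergence of the *reward* is enough for policy gradient methods, and how many samples are then needed.

### 1.1 Challenges and Contributions

**Table 1.** Dependence of the sample complexity on $\epsilon$, up to logarithms. Stationarity means $\|\nabla J\|^2\le\epsilon$, and $\mu=3\alpha/(2\alpha-1)$. The global results use additional structural conditions that differ between rows. Approximation errors in earlier work are omitted.

| Reference | Condition on the process | Stationarity | Global optimality |
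|---|---|---|---|
| Suttle et al. (2023) | Bounded mixing time | $\mathcal O(\epsilon^{-2})$ | – |
| Wang et al. (2024) | Uniform ergodicity | $\mathcal O(\epsilon^{-2})$ | $\mathcal O(\epsilon^{-3})$ |
| Ganesh et al. (2025) | Bounded mixing time | – | $\mathcal O(\epsilon^{-2})$ |
| Ganesh & Aggarwal (2025) | Unichain, bounded hitting times | – | $\mathcal O(\epsilon^{-2})$ |
| This paper | Reward averaging, $\alpha=1$ | $\Theta(\epsilon^{-3})$ | $\Theta(\epsilon^{-5})$ |
| This paper | Reward averaging, $\frac12<\alpha\le1$ | $\Theta(\epsilon^{-\mu})$ | $\Theta(\epsilon^{1-2\mu})$ |
| This paper | Reward averaging, $\alpha\le\frac12$ | Superpolynomial | – |

The first challenge is to show that a gradient exists. Convergence of functions does not in general imply convergence of their derivatives, and neither a stationary distribution nor a relative value function is available to us. We prove a policy gradient theorem that uses neither object (Theorem 1). Along a linear perturbation of the policy, the $n$-step average reward is a polynomial that stays bounded on a complex disc of radius of order $n^{-1/2}$. Differentiation therefore costs only about a factor $\sqrt n$, which is affordable when $\alpha>1/2$.

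The second challenge is that the trajectory may stay in an unrepresentative part of the state space for the whole run. Theorem 1 shows that rollouts from *every* state estimate nearly the same gradient. This yields guarantees for stationarity (Theorem 2) and global optimality (Theorem 3).

The resulting rates are slower than those known under mixing. We prove that they are optimal, including their dependence on $H$, among all algorithms (Theorem 4). The hard environments infer the agent's parameter from its recent actions and reveal only a noisy value of a hidden objective.

### 1.2 Related Work

**Actor-critic analyses.** The closest result is that of Ganesh & Aggarwal (2025). They obtain $\widetilde{\mathcal O}(\sqrt T)$ regret in finite unichain models, with constants depending on two hitting times. Lee & Ryu (2026) analyze policy gradient in finite multichain models. Lee et al. (2026) give tabular single-trajectory guarantees for weakly communicating models in terms of hitting and cover times. For discounted problems with resets, Cesani et al. (2026) obtain the optimal rate $\epsilon^{-2}$ under gradient domination.

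**Reward averaging.** Measuring a policy by how quickly its reward averages converge goes back at least to Kearns & Singh (2002). For $\alpha=1$, our $H$ bounds the reward averaging time of Dong et al. (2022). Span-based guarantees are well developed for tabular models (Bartlett & Tewari, 2009; Zurek & Chen, 2024). Those results need a span bound only for an optimal policy, whereas our condition is imposed on the whole policy class.

**Steady-state gradients.** Gradient estimation and smoothness have been studied under ergodicity assumptions by Baxter & Bartlett (2001), Glynn & Olvera-Cravioto (2019) and Kumar et al. (2024). Our estimator is not new. It is REINFORCE with a baseline (Williams, 1992), also called the centered likelihood ratio estimator, and its variance is known to stay bounded in ergodic settings (Arampatzis et al., 2016; Wang & Plecháč, 2018).

**Proof techniques.** Theorem 1 adapts the dyadic argument behind Bernstein's inverse approximation theorem (DeVore & Lorentz, 1993). Our moment bound follows Maxwell & Woodroofe (2000) and Peligrad et al. (2007), whose conditions have the same critical exponent $1/2$. The optimization step follows Ghadimi & Lan (2013). The lower bound uses sequentially revealed directions, as in Carmon et al. (2020) and Arjevani et al. (2023). It also uses a periodic hard function, as in Hollender & Zampetakis (2023), and a multiscale estimator in the spirit of Lepski (1990).

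## 2 Preliminaries

**Markov Decision Processes.** We consider an MDP with standard Borel state and action spaces, transition kernel $P$, and reward $R(s,a)\in[0,1]$. Policies $\pi_\omega(a|s)$, $\omega\in\mathbb R^d$, are positive densities with respect to a fixed measure on the actions. Write $R_t=R(s_t,a_t)$ and

$$
\bar R_n=\frac1n\sum_{t=0}^{n-1}R_t,\qquad J_n(\omega;s)=\mathbb E_{s,\omega}[\bar R_n],
$$

where $\mathbb E_{s,\omega}$ refers to running $\pi_\omega$ from $s_0=s$. The long-run average reward $J(\omega)$ is the limit of $J_n(\omega;s)$, which exists under Assumption 1 below. Let $J^*$ be the optimal long-run average reward over all policies. Let $\Delta\le1$ be an upper bound on $J^*-J(\omega_0)$.

**Actor-Critic with Compatible Function Approximation.** The compatible feature is $\phi_\omega(s,a)=\nabla_\omega\log\pi_\omega(a|s)$. Along a rollout of length $n$, put $\phi_t=\phi_\omega(s_t,a_t)$ and $Z_n=\sum_{t<n}\phi_t$. Given an estimate $\eta$ of $J(\omega)$, a Monte Carlo compatible critic chooses $\theta$ to minimize $\sum_{t<n}\big(n(\bar R_n-\eta)-\phi_t^\top\theta\big)^2$. By the normal equations, the resulting actor direction is

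$$
\frac1n\sum_{t<n}\phi_t\phi_t^\top\theta=(\bar R_n-\eta)Z_n .
$$

Thus $\theta$ need not be computed, and the critic stores only $\eta$.

**Notation.** Unmarked norms are Euclidean or operator norms. The constants $C,c>0$ depend only on $\alpha$ and may change between lines. The notation $\widetilde{\mathcal O}$ hides such constants and powers of logarithms.

## 3 Main Results

> **Algorithm 1: Actor-Critic on a Single Trajectory**
>
> **Input:** $\omega_0$, a power of two $n$, step size $\beta$, number of iterations $K$.
>
> **For** $k=0,\dots,K-1$:
> 1. **Critic.** Run $\pi_{\omega_k}$ for $n$ steps from the current state. Let $\eta_k$ be the average reward.
> 2. Run $\pi_{\omega_k}$ for $n$ more steps. Let $\bar R$ be their average reward and $Z$ their summed features.
> 3. **Actor.** Set $G_k=(\bar R-\eta_k)Z$ and $\omega_{k+1}=\omega_k+\beta G_k$.

The algorithm uses $T=2nK$ transitions and $\mathcal O(d)$ memory, and never resets the environment.

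**Assumption 1** (Reward Averaging). There are $H\ge1$, $\alpha\in(0,1]$ and a function $J$ such that, for all $\omega$, $s$ and $n\ge1$,

$$
|J_n(\omega;s)-J(\omega)|\le e_n:=(H/n)^\alpha .
$$

If every policy has a relative value function $V$ of span at most $H$, then $n(J_n-J)=V(s)-\mathbb E[V(s_n)]$. Assumption 1 then holds with $\alpha=1$. This covers the conditions of all earlier work in Table 1. For $\alpha<1$, a relative value function need not exist.

**Assumption 2** (Smoothness and Boundedness). The map $\omega\mapsto\log\pi_\omega(a|s)$ is twice continuously differentiable, with $\|\phi_\omega(s,a)\|\le1$ and $\|\nabla^2_\omega\log\pi_\omega(a|s)\|\le1$.

Other finite bounds reduce to these by rescaling $\omega$. Throughout, we write

$$
H_n=ne_n=H^\alpha n^{1-\alpha},\qquad \ell_n=\log_2(64n),\qquad \mu=\frac{3\alpha}{2\alpha-1}.
$$

Note that $H_n\ge1$ and that $H_n$ is nondecreasing in $n$.

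### 3.1 Critic: Gradient Estimation without Mixing

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\alpha>1/2$. Then $J$ is continuously differentiable. For every $\omega$, every state $s$ and every power of two $n$,*

$$
\big\|\nabla J(\omega)-\mathbb E_{s,\omega}[\bar R_nZ_n]\big\|\le C\ell_n\sqrt n\,e_n,
\qquad
\|\nabla^2J_n(\omega;s)\|\le C\ell_n^3H_n .
$$

For $\alpha=1$, the bias is $\widetilde{\mathcal O}(H/\sqrt n)$ and the smoothness constant is $\widetilde{\mathcal O}(H)$. The next proposition applies this to Algorithm 1. Here $\mathbb E_k$ conditions on the history before iteration $k$.

**Proposition 1.** *Under the conditions of Theorem 1,*

$$
\|\mathbb E_k[G_k]-\nabla J(\omega_k)\|\le C\ell_n\sqrt n\,e_n,\qquad \mathbb E_k\|G_k\|^2\le CH .
$$

The restriction $\alpha>1/2$ is necessary.

**Proposition 2.** *There is a two-action MDP with $d=1$ that satisfies Assumptions 1 and 2 with $\alpha=1/2$, and whose average reward $J$ is not differentiable.*

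### 3.2 Non-asymptotic Bound for Stationarity

Fix a sufficiently large constant $C_1=C_1(\alpha)$. We say that Algorithm 1 is *tuned to* $\nu\in(0,1]$ if

$$
n\text{ is the least power of two with } C_1\ell_n^2\,ne_n^2\le\nu,
\qquad
\beta=\frac{\nu}{C_1\ell_n^3HH_n}. \tag{1}
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\alpha>1/2$. Algorithm 1 satisfies*

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla J(\omega_k)\|^2
\le\frac{2(\Delta+2e_n)}{\beta K}+C\ell_n^2\,ne_n^2+C\beta\ell_n^3HH_n .
$$

*For $0<\epsilon\le\Delta$, tune the algorithm to $\epsilon$ and set $K=\lceil8\Delta/(\beta\epsilon)\rceil$. Then the left side is at most $\epsilon$, and*

$$
T=\widetilde{\mathcal O}\big(\Delta H(H/\epsilon)^{\mu}\big).
$$

No condition on the Fisher information matrix is needed. When $\alpha=1$, the choice $n\asymp T^{1/3}$ and $\beta=T^{-1/3}$ gives the bound $\widetilde{\mathcal O}(H^2T^{-1/3})$ without knowledge of $H$.

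### 3.3 Non-asymptotic Bound for Global Optimality

**Assumption 3** (Gradient Domination). For a target accuracy $\epsilon\in(0,\Delta]$, there is $\kappa\ge1$ such that

$$
J^*-J(\omega)\le\kappa\|\nabla J(\omega)\|\qquad\text{whenever }\ \epsilon\le J^*-J(\omega)\le20\Delta .
$$

**Theorem 3.** *Let Assumptions 1–3 hold with $\alpha>1/2$. Tune Algorithm 1 to $\epsilon^2/\kappa^2$ and set $K=1+\lceil160\kappa^2/(\beta\epsilon)\rceil$. Let $\hat\omega$ be the iterate $\omega_k$ with the largest $\eta_k$. Then $J^*-J(\hat\omega)\le2\epsilon$ with probability at least $3/4$, and*

$$
T=\widetilde{\mathcal O}\big(\epsilon H(H\kappa^2/\epsilon^2)^{\mu}\big).
$$

For $\alpha=1$, this is $\widetilde{\mathcal O}(H^4\kappa^6\epsilon^{-5})$.

**Remark 1.** In a finite unichain MDP, Assumption 3 follows from the structural conditions of Wang et al. (2024) by a known argument (Agarwal et al., 2021; Ding et al., 2022). Let $D_\omega$ be the stationary state-action law and $A^\omega$ the advantage function. Suppose that $D_{\pi^*}\le C_\infty D_\omega$, that the Fisher matrix is at least $\lambda_{\min}I$, and that the compatible features fit $A^\omega$ with mean squared error at most $\varepsilon_{\rm actor}$ under $D_\omega$. Orthogonal projection gives $\mathbb E_{D_\omega}[(A^\omega)^2]\le\|\nabla J(\omega)\|^2/\lambda_{\min}+\varepsilon_{\rm actor}$. Hence

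$$
J^*-J(\omega)=\mathbb E_{D_{\pi^*}}[A^\omega]\le\sqrt{C_\infty/\lambda_{\min}}\,\|\nabla J(\omega)\|+\sqrt{C_\infty\varepsilon_{\rm actor}} .
$$

Assumption 3 thus holds with $\kappa=2\sqrt{C_\infty/\lambda_{\min}}$ whenever $\epsilon\ge2\sqrt{C_\infty\varepsilon_{\rm actor}}$.

### 3.4 Matching Lower Bounds

A *learner* chooses $T$ actions along one trajectory by an arbitrary randomized rule and then outputs $\hat\omega\in\mathbb R^d$. It knows the policy class and the family of possible MDPs. Its actions need not come from the policy class.

**Theorem 4.** *Let $H\ge2$, $\epsilon\in(0,1]$, $\kappa\ge1$ and $\Lambda=\log_2(4H\kappa/\epsilon)$, with $\kappa=1$ in part (i). In each part below, there are a policy class and a finite family of MDPs that satisfy Assumptions 1 and 2 and have differentiable $J$. For every learner, the stated failure occurs with probability at least $4/5$ on some member of the family.*

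*(i) Let $\alpha>1/2$ and $\epsilon\Lambda^C\le\Delta\le1/2$. All members satisfy $J^*-J(\omega_0)\le\Delta$. If*

$$
T\le\Lambda^{-C}\,\Delta H(H/\epsilon)^\mu ,
$$

*then $\|\nabla J(\hat\omega)\|^2\ge4\epsilon$.*

*(ii) Let $\alpha>1/2$ and $\epsilon\Lambda^C\le1$. All members satisfy $J^*-J(\omega_0)\le\Delta$ and Assumption 3, for some $\Delta=\mathcal O(\epsilon\Lambda)$. If*

$$
T\le\Lambda^{-C}\,\epsilon H(H\kappa^2/\epsilon^2)^\mu ,
$$

*then $J^*-J(\hat\omega)>2\epsilon$.*

*(iii) Let $\alpha\le1/2$ and $H/\epsilon\ge C$. If $T\le\exp\big(c(H/\epsilon)^{1/42}\big)$, then $\|\nabla J(\hat\omega)\|^2\ge4\epsilon$.*

*The dimension is $d=\mathcal O(\Lambda^2)$ in (i) and (ii), and $d=\mathcal O\big((H/\epsilon)^{1/21}\big)$ in (iii).*

Theorems 2 and 3 are therefore optimal up to logarithms, even among bounds that may depend polynomially on $d$. This is consistent with Table 1, because the mixing times of the hard MDPs grow with $1/\epsilon$.

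*Proof sketch for Theorems 1–4.*

**Step 1 (Polynomial representation).** Replace $\pi_{\omega+zu}$ by $\pi_\omega(1+zu^\top\phi_\omega)$. This changes the $n$-step average reward by $\mathcal O(H_nz^2)$ and turns it into a polynomial $p_n(z)$. The features are martingale differences, so $|p_n(z)|\le(1+|z|^2)^{n/2}$ for complex $z$.

**Step 2 (From values to derivatives).** For real $|z|\le n^{-1/2}$, Assumption 1 gives $|p_{2n}-p_n|=\mathcal O(e_n)$. Bernstein's inequality then bounds the first two derivatives of this difference by $\widetilde{\mathcal O}(\sqrt n\,e_n)$ and $\widetilde{\mathcal O}(ne_n)$. Summing over dyadic horizons proves Theorem 1.

**Step 3 (Actor progress).** We use $J_n(\cdot\,;s_0)$ as a smooth potential. Its gradient is close to the mean actor direction wherever the trajectory currently is. This gives Theorems 2 and 3.

**Step 4 (Hard objective).** We construct a function that rises through about $\Delta/\delta$ stages of height $\delta$. Each stage hides a key that takes about $\delta^{-2}$ noisy evaluations to find. A binary tree lets the stages share coordinates, which keeps the dimension small.

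**Step 5 (Embedding).** The environment estimates $\omega$ from recent actions and releases one noisy evaluation about every $H$ steps. Assumption 1 permits $\delta\approx(\epsilon/H)^{\alpha/(2\alpha-1)}$. The total cost $\Delta H\delta^{-3}$ matches Theorem 2. ∎

## 4 Conclusion

Policy gradient methods do not need the state process to mix. It suffices that expected reward averages converge at rate $n^{-\alpha}$ with $\alpha>1/2$, and this threshold is sharp. Above it, a simple AC algorithm is minimax optimal up to logarithms.

Three limitations remain. Algorithm 1 updates the policy once per pair of rollouts, and we have not analyzed updates after every transition. The lower bounds use continuous actions. Finally, Theorem 4(ii) concerns the class defined by gradient domination, so the narrower conditions in Remark 1 may allow a faster global rate.

# Appendix

## A Supporting Lemmas and Proofs for Section 3.1

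By Assumption 2, the likelihood ratio of a finite trajectory and its first two derivatives are locally bounded in $\omega$, uniformly over trajectories. We may therefore differentiate under the expectation. It follows that $J_n(\cdot\,;s)$ is twice continuously differentiable, and that

$$
\mathbb E_{a\sim\pi_\omega(\cdot|s)}[\phi_\omega(s,a)]=0,\qquad \nabla J_n(\omega;s)=\mathbb E_{s,\omega}[\bar R_nZ_n].
$$

### A.1 Supporting Lemmas

The next three lemmas are proved in Appendix D. Lemmas 1 and 3 are stated under Assumptions 1 and 2.

**Lemma 1.** *Let $\tilde\pi$ be a stationary policy with $\sup_s\|\tilde\pi(\cdot|s)-\pi_\omega(\cdot|s)\|_1\le\varsigma$. From any state $s$, its expected $n$-step average reward is within $2H_n\varsigma$ of $J_n(\omega;s)$.*

**Lemma 2.** *Let $n$ be a power of two and $\varsigma\ge1/n$. Suppose a real polynomial $q$ satisfies $|q|\le\varsigma$ on $[-1,1]$ and $|q|\le64$ on the complex circle of radius $2$. Then $|q'(0)|\le2\ell_n\varsigma$ and $|q''(0)|\le2\ell_n^2\varsigma$.*

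**Lemma 3.** *Let $\alpha>1/2$, $p\ge2$, and let $n$ be a power of two. Under $\pi_\omega$, from any state,*

$$
\|\bar R_n-J(\omega)\|_{L^p}\le C\sqrt{pH/n},\qquad \mathbb E\|Z_n\|^4\le3n^2 .
$$

### A.2 Proofs for Theorem 1 and Propositions 1 and 2

*Proof of Theorem 1.* Fix $\omega$, $s$ and a unit vector $u$. Put $\xi_t=u^\top\phi_t$ and define the polynomial

$$
p_n(z)=\mathbb E_{s,\omega}\Big[\bar R_n\prod_{t<n}(1+z\xi_t)\Big].
$$

Each $\xi_t$ has conditional mean zero and $|\xi_t|\le1$. So for complex $z$, the conditional mean of $|1+z\xi_t|^2$ is at most $1+|z|^2$. Cauchy–Schwarz gives

$$
|p_n(z)|\le(1+|z|^2)^{n/2}. \tag{2}
$$

For real $|z|\le1$, the function $\pi^z=\pi_\omega(1+zu^\top\phi_\omega)$ is a policy, and $p_n(z)$ is its expected $n$-step average reward. Moreover,

$$
\partial_z^2\pi_{\omega+zu}=\pi_{\omega+zu}\big((u^\top\phi_{\omega+zu})^2+u^\top(\nabla^2\log\pi_{\omega+zu})u\big)
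$$

has $L^1$ norm at most $2$. Taylor's formula gives $\|\pi^z-\pi_{\omega+zu}\|_1\le z^2$ at every state. Lemma 1, applied at $\omega+zu$, yields

$$
|p_n(z)-J_n(\omega+zu;s)|\le2H_nz^2 . \tag{3}
$$

Letting $z\to0$, we obtain

$$
p_n'(0)=u^\top\nabla J_n(\omega;s),\qquad |p_n''(0)-u^\top\nabla^2J_n(\omega;s)u|\le4H_n . \tag{4}
$$

Now set $q(w)=p_{2n}(w/\sqrt n)-p_n(w/\sqrt n)$. For real $|z|\le n^{-1/2}$, inequality (3) and Assumption 1 show that $p_n(z)$ and $p_{2n}(z)$ are within $3e_n$ and $5e_{2n}$ of $J(\omega+zu)$, respectively. Hence $|q|\le8e_n$ on $[-1,1]$. By (2), $|q|\le\exp(4)+\exp(2)<64$ on $|w|=2$. Since $e_n\ge1/n$, Lemma 2 gives

$$
|p_{2n}'(0)-p_n'(0)|\le16\ell_n\sqrt n\,e_n,\qquad |p_{2n}''(0)-p_n''(0)|\le16\ell_n^2H_n . \tag{5}
$$

Apply the first bound at the horizons $n,2n,4n,\dots$ and take the supremum over $u$ in each term:

$$
\sum_{j\ge0}\|\nabla J_{2^{j+1}n}(\omega;s)-\nabla J_{2^jn}(\omega;s)\|
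\le16\sqrt n\,e_n\sum_{j\ge0}(\ell_n+j)2^{-j(\alpha-1/2)}
\le C\ell_n\sqrt n\,e_n .
$$

The termwise bounds do not depend on $\omega$, so the gradients converge uniformly. The functions $J_{2^jn}(\cdot\,;s)$ converge uniformly to $J$. Therefore $J$ is continuously differentiable and the first claim holds.

For the second claim, note that $p_1$ is affine. Sum the second bound in (5) over the horizons $1,2,\dots,n/2$ and use (4). ∎

*Proof of Proposition 1.* Condition on the history at the start of the second rollout, and let $s'$ be the state at that time. Then $\eta_k$ is fixed and $Z$ has mean zero. So $G_k$ has conditional mean $\nabla J_n(\omega_k;s')$, and Theorem 1 gives the bias bound.

Lemma 3, applied to both rollouts, gives $\mathbb E_k|\bar R-\eta_k|^4\le CH^2/n^2$. Hence

$$
\mathbb E_k\|G_k\|^2\le\big(\mathbb E_k|\bar R-\eta_k|^4\;\mathbb E_k\|Z\|^4\big)^{1/2}\le CH. \qquad ∎
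$$

*Proof of Proposition 2.* The state is an infinite binary sequence, and each action in $\{0,1\}$ is prepended to it. Let $\pi_\omega(1|s)=1/(1+\exp(-\omega))$ and

$$
R(s,a)=\sum_{j\ge1}2\cdot3^{-j}\,\mathrm{Maj}\big(\text{first }9^j\text{ entries of }s\big)\in[0,1].
$$

Assumption 2 holds. The mean of the $j$th term is constant from time $9^j$ onward. Therefore

$$
|J_n(\omega;s)-J(\omega)|\le\sum_{j\ge1}2\cdot3^{-j}\min\{1,9^j/n\}\le6/\sqrt n ,
$$

which is Assumption 1 with $H=36$ and $\alpha=1/2$.

For odd $k$, the probability that $k$ independent Bernoulli$(p)$ bits have majority one is increasing in $p$. Its derivative at $p=1/2$ is $k\binom{k-1}{(k-1)/2}2^{1-k}\ge c\sqrt k$. Thus $J$ is an infinite sum of increasing functions, each with derivative at least a fixed positive constant at $\omega=0$. Its difference quotients at zero tend to $+\infty$. ∎

## B AC Sample Complexity Analysis

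### B.1 Bound on Actor Progress

Let $\Psi=J_n(\cdot\,;s_0)$ and $v=\nabla J(\omega_k)$. By Theorem 1 and Proposition 1, both $\nabla\Psi(\omega_k)$ and $\mathbb E_k[G_k]$ are within $b=C\ell_n\sqrt n\,e_n$ of $v$. Their inner product is therefore at least

$$
\|v\|^2-2b\|v\|-b^2\ge\tfrac12\|v\|^2-3b^2 .
$$

The Hessian bound for $\Psi$ and the second-moment bound for $G_k$ now give

$$
\mathbb E_k[\Psi(\omega_{k+1})]-\Psi(\omega_k)\ge\frac\beta2\Big(\|\nabla J(\omega_k)\|^2-C\ell_n^2\,ne_n^2-C\beta\ell_n^3HH_n\Big). \tag{6}
$$

Under the tuning (1), the two error terms in the parentheses sum to at most $\nu/2$.

We record the other consequences of (1). Since $ne_n\ge1$, we have $e_n\le ne_n^2\le\nu/(C_1\ell_n^2)$. In particular, $2e_n\le\nu$ and $n>H$. Also $H_n\le\sqrt{n\nu}$, and the minimality of $n$ gives $n/\nu=\widetilde{\mathcal O}\big((H/\nu)^{2\alpha/(2\alpha-1)}\big)$. Consequently,

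$$
\frac n\beta\le C_1\ell_n^3\,\nu H\Big(\frac n\nu\Big)^{3/2}=\widetilde{\mathcal O}\big(\nu H(H/\nu)^\mu\big). \tag{7}
$$

### B.2 Sample Complexity for Stationarity

*Proof of Theorem 2.* Since $|\Psi-J|\le e_n$, we have $\Psi(\omega_K)-\Psi(\omega_0)\le\Delta+2e_n$. Taking expectations in (6) and summing proves the first claim. With the stated parameters, the first term of the bound is at most $\epsilon/2$, and so is the sum of the other two. The bound on $T=2nK$ follows from (7). ∎

### B.3 Sample Complexity for Global Optimality

*Proof of Theorem 3.* Let $\nu=\epsilon^2/\kappa^2\le\epsilon$, and define

$$
X_k=J^*-J(\omega_k),\qquad Y_k=J^*+e_n-\Psi(\omega_k).
$$

Then $0\le X_k\le Y_k\le X_k+\epsilon$. Let $\tau$ be the first index with $X_k\notin[\epsilon,20\Delta]$. For $k<\tau$, we have $\|\nabla J(\omega_k)\|^2\ge X_k^2/\kappa^2\ge\nu$ and $Y_k\le2X_k$. Thus (6) gives

$$
\mathbb E_k[Y_{k+1}]\le Y_k-aY_k^2,\qquad a=\beta/(16\kappa^2).
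$$

The stopped process $Y_{k\wedge\tau}$ is a nonnegative supermartingale with $Y_0\le2\Delta$. So the probability of stopping with $X_\tau>20\Delta$ is at most $1/10$.

Next let $y_k=\mathbb E[Y_k\mathbf 1\{\tau>k\}]$. Jensen's inequality gives $y_{k+1}\le y_k-ay_k^2$, and hence $y_k\le1/(ak)$. Therefore

$$
\mathbb P(\tau>K-1)\le y_{K-1}/\epsilon\le1/10 .
$$

With probability at least $4/5$, some $k<K$ thus has $X_k<\epsilon$.

It remains to identify a good iterate. Section B.1 gives $1/\beta\le\ell_nHn\le\ell_nn^2$ and $\kappa^2/\epsilon\le1/\nu\le n$. Hence $K\le(64n)^4$, that is, $K^{1/\ell_n}\le16$. Also $H/n\le e_n\le\nu/(C_1\ell_n^2)$. Lemma 3 with $p=\ell_n$ yields

$$
\mathbb E\max_{k<K}|\eta_k-J(\omega_k)|\le K^{1/\ell_n}C\sqrt{\ell_nH/n}\le16C\sqrt{\nu/C_1}\le\epsilon/40
$$

for large $C_1$. With probability at least $19/20$, all these errors are at most $\epsilon/2$. On both events, $J^*-J(\hat\omega)\le2\epsilon$. The bound on $T$ follows from (7). ∎

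## C Lower Bound Analysis

In this appendix, Lipschitz constants refer to $\|\cdot\|_\infty$. Call a function $g$ *$a$-steep at $w$* if there is a signed coordinate vector $\mathbf e$ such that

$$
g(w'+t\mathbf e)-g(w')\ge at
$$

whenever $t\ge0$ and both points lie in the cube $w+[-1,1]^d$.

### C.1 The Hard Functions

Fix integers $m$ and $N=2^{h_*}$ with $h_*+1\le m$. Fix *keys* $u_1,\dots,u_N\in\{\pm1\}^m$, and set

$$
\gamma=\frac1{20m},\quad B=200m^3,\quad L_h=20\cdot2^h,\quad W_h=3(h+1)2^h,\quad d_0=2(h_*+1)m .
$$

Split $x\in\mathbb R^{d_0}$ into blocks of length $m$. There are two blocks, $(h,0)$ and $(h,1)$, for each *height* $h=0,\dots,h_*$. If coordinate $i$ lies in a block of height $h$, write $L_{(i)}=L_h$.

The *correlation* of a key $u$ with a block $x'$ of height $h$ is $m^{-1}\langle u,\mathrm{clip}(x'/L_h)\rangle$, where clip truncates each coordinate to $[-1,1]$. We say that $x$ *holds key $k$* if $u_k$ has correlation greater than $1/2$ with some block.

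The dyadic subintervals of $\{1,\dots,N\}$ form a binary tree. A node $I$ with $2^h$ elements has height $h$. If $h>0$, it has a left child $I_0$ and a right child $I_1$. It *uses* block $(h,1)$ if it is a right child, and block $(h,0)$ otherwise. Let $t_I(x)$ be the correlation of $u_{\max I}$ with that block.

Let $\psi(t)=(t-1/2)_+$. Let $\lambda(t)$ equal $0$ for $t\le0.7$, equal $1$ for $t\ge0.8$, and be linear in between. For a node $I$ of height $h$, define recursively

$$
\Gamma_I(z)=2^h\psi(t_I)+(1-\lambda(t_I))F_I+\lambda(t_I)(W_h+z),
$$

$$
F_I=\begin{cases}1+t_I,&h=0,\\ \Gamma_{I_0}\big(\Gamma_{I_1}(2^h(1+t_I))\big),&h>0.\end{cases}
$$

Informally, a node is completed once its block matches its key. The term $2^h(1+t_I)$ points toward that key, and it becomes active only after both children are completed. Finally, set

$$
\Phi=\Gamma_{\rm root}(0),\qquad \Phi_0(x)=\Phi(x)-\gamma\sum_i(|x_i|-L_{(i)})_+ .
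$$

Let $\Phi^{(k)}$ be obtained from $\Phi$ by replacing $t_I$ with $0$ whenever $\max I\ge k$. It depends only on the first $k-1$ keys.

**Lemma 4.**

*(a) We have $0\le F_I\le W_h$ and $0\le\Phi,\Phi^{(k)}\le4mN$. The function $\Phi$ is $16m^2$-Lipschitz.*

*(b) If $t_{\rm root}(x)<0.9$, then $\Phi_0$ is $\gamma$-steep at $x$.*

*(c) If $x$ holds no key of index at least $k$, then $|\Phi(x)-\Phi^{(k)}(x)|\le1$. If also $k\ge2$ and $x$ does not hold key $k-1$, then $\Phi(x)=\Phi^{(k)}(x)$.*

*Proof.* (a) If $0\le F_I\le W_h$ and $z\ge0$, then $0\le\Gamma_I(z)\le2^{h-1}+W_h+z$. By induction, an internal node satisfies

$$
0\le F_I\le2^{h-1}+2W_{h-1}+2^{h+1}\le W_h .
$$

This argument works for any values $t_I\in[-1,1]$, so it proves all the range bounds. It also shows that the argument passed to a node of height $h$ lies in $[0,W_{h+1}]$.

Each $t_I$ is $1/L_h$-Lipschitz. Thus the Lipschitz constant of $\Gamma_I(z)$ exceeds the larger of those of $F_I$ and $z$ by at most

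$$
\frac1{20}+\frac{10(W_h+W_{h+1})}{L_h}\le8m .
$$

There are at most $2m-1$ nested applications of $\Gamma$, and each function $2^h(1+t_I)$ is $1/20$-Lipschitz. This proves (a).

(b) On the cube $\mathcal C=x+[-1,1]^{d_0}$, every $t_I$ stays within $0.05$ of $t_I(x)$. Call $I$ *low* if $t_I(x)\le0.6$, *high* if $t_I(x)\ge0.9$, and *middle* otherwise. On $\mathcal C$, low nodes have $\lambda=0$ and high nodes have $\lambda=1$.

We descend from the root and maintain the following property of the current node $I$, of height $h$. The node is not high, and on $\mathcal C$,

$$
\Phi=\Gamma_I(z)+E .
$$

Here $z\ge0$, neither $z$ nor $E$ depends on the block used by $I$, and $E$ does not depend on blocks of height below $h$. The root has this property. There are three cases.

- *The node is middle.* The function $F_I$ is nondecreasing in $t_I$ and is at most $W_h+z$. So $(1-\lambda)F_I+\lambda(W_h+z)$ is nondecreasing in $t_I$. Since $\psi'=1$ throughout $\mathcal C$, the function $\Phi$ increases in $t_I$ at rate at least $2^h$. We stop.

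- *The node is low, and it is a leaf or both children are high.* Then $\Phi=F_I+2^h\psi(t_I)+E$. Moreover, $F_I$ equals $2^h(1+t_I)$ plus terms that do not involve the block of $I$. The rate is again at least $2^h$, and we stop.

- *The node is low and some child is not high.* Again $\Phi=F_I+2^h\psi(t_I)+E$. If $I_0$ is not high, move to $I_0$. Otherwise $F_I=2^{h-1}\psi(t_{I_0})+W_{h-1}+\Gamma_{I_1}(2^h(1+t_I))$, and we move to $I_1$. The two children use different blocks, so the property is preserved.

At the final node $I$, the function $\Phi$ on $\mathcal C$ depends on the block of $I$ only through $t_I$. Since $t_I(x)<0.9$, this block has a coordinate $i$, with corresponding key bit $\sigma$, such that $\sigma x_i<0.9L_h$. Hence $\sigma x_i'<L_h$ for all $x'\in\mathcal C$.

Move in the direction $\sigma\mathbf e_i$. Where $\sigma x_i'>-L_h$, the function $\Phi$ increases at rate at least $2^h/(mL_h)=\gamma$ and the penalty is constant. Where $\sigma x_i'<-L_h$, the function $\Phi$ is constant and the penalty decreases at rate $\gamma$. This proves (b).

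(c) For every node with $\max I\ge k$, both $\lambda(t_I)$ and $\psi(t_I)$ vanish, before and after $t_I$ is replaced by zero. Expanding the recursion gives

$$
\Phi-\Phi^{(k)}=\sum_{I:\ \max I\ge k}c_I\,|I|\,t_I ,
$$

where each $c_I\in[0,1]$ is a product of factors $\lambda$ and $1-\lambda$.

For an internal node, $c_I$ contains $\lambda(t_{I_1})=0$. For a leaf $\{j\}$ with $j\ge2$, consider the smallest node containing both $j-1$ and $j$. Its left child $I'$ has $\max I'=j-1$, and $c_{\{j\}}$ contains $\lambda(t_{I'})$. So only the leaf $\{k\}$ can contribute. For $k\ge2$, it contributes only if $x$ holds key $k-1$. ∎

We now define two bounded functions, one for each objective.

**The function for global optimality.** Take $d=d_0$, put $x(w)=w$, and let

$$
g^{\rm gl}(w)=\max\{\Phi_0(w),-82mN\}.
$$

**The function for stationarity.** Here minima and saddle points must be hidden as well. Take $d=2d_0$ and $U=1280m^2N$, and define

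$$
\Phi_1(x)=\Phi_0(x)+\gamma\|x\|_1=\Phi(x)+\gamma\sum_i\min\{|x_i|,L_{(i)}\}\in[0,8mN].
$$

Write $w_i=Uk_i+v_i$ with $k_i\in\mathbb Z$ and $v_i\in[-U/2,U/2)$, and let $\sigma_i=(-1)^{k_i}$. Let $\sigma$ be the majority sign among the $\sigma_i$, with ties resolved as $+1$. Let $x(w)\in\mathbb R^{d_0}$ list the $v_i$ of the first $d_0$ coordinates with $\sigma_i=\sigma$. Set

$$
g^{\rm st}(w)=\gamma\sum_{i=1}^d\sigma_i\Big(\frac U2-|v_i|\Big)+\sigma\,\chi(w)\,\Phi_1(x(w)),
\qquad
\chi(w)=\min\Big\{1,\ 2-\frac{4\|v\|_\infty}U\Big\}.
$$

For either function $g$, we say that $w$ holds a key if $x(w)$ does. We define $g^{(k)}$ by using $\Phi^{(k)}$ in place of $\Phi$.

**Lemma 5.** *For either function, $|g|,|g^{(k)}|\le BN$, the function $g$ is $B$-Lipschitz, and*

$$
|g(w)-g^{(k)}(w)|\le|\Phi(x(w))-\Phi^{(k)}(x(w))| .
$$

*Moreover, $g^{\rm st}$ is $(1/B)$-steep at every point that does not hold key $N$.*

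*Proof.* The first term of $g^{\rm st}$ is a sum of continuous triangle waves. Call a region where all $k_i$ are constant a *cell*. The factor $\chi$ vanishes on cell boundaries, so $g^{\rm st}$ is continuous. Lemma 4(a) and $d\le4m^2$ bound both functions, and their versions $g^{(k)}$, by $136m^3N$. They also give the Lipschitz constant $17m^2$ for both functions. The comparison with $g^{(k)}$ follows from the definitions.

Suppose $w$ does not hold key $N$. If $\|v\|_\infty\le U/8$, the unit cube about $w$ lies in one cell and has $\chi=1$. There $g^{\rm st}$ equals $\sigma\Phi_0(x)$ plus terms in the other coordinates. Lemma 4(b) applies, with the direction reversed if $\sigma=-1$.

Otherwise, $|v_i|>U/8$ for some $i$. Throughout the cube, coordinate $i$ stays at distance more than $U/8-1\ge20N$ from $U\mathbb Z$. Its triangle wave is therefore linear, with slope $\pm\gamma$. Within each cell, $\Phi_1$ is constant along this coordinate, because $20N\ge L_h$ for all $h\le h_*$. So the second term of $g^{\rm st}$ has slope at most $8mN\cdot4/U=\gamma/2$ in absolute value. The function is thus $(\gamma/2)$-steep, and $\gamma/2\ge1/B$. ∎

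### C.2 Bound on the Number of Evaluations

Let $C_0$ be a sufficiently large absolute constant. Suppose that $\delta>0$ satisfies

$$
4BN\delta\le1,\qquad m\ge C_0\log(1/\delta). \tag{8}
$$

These conditions imply the earlier requirement $h_*+1\le m$. From now on, the keys are independent and uniformly distributed.

**Lemma 6.** *Let $q=\lfloor\delta^{-2}\rfloor$ and $M=Nq$. An algorithm adaptively queries $w_1,\dots,w_M$, and each query returns a fresh Bernoulli variable with mean $1/2+\delta g(w_i)$. The probability that some query holds key $N$ is at most $1/10$.*

*Proof.* Let $\tau_k$ be the index of the first query holding a key of index at least $k$, or $\infty$ if there is none. Put $\tau_0=1$ and

$$
E_k=\{\tau_k\le M,\ \tau_k<\tau_{k-1}+q\}.
$$

The times $\tau_k$ are nondecreasing. So if $\tau_N\le M$, then some $E_k$ occurs.

Fix $k$. Let $\mathbb P^{\rm ref}$ be the law in which every query is answered using $g^{(k)}$. Under this law, the queries are independent of $u_k,\dots,u_N$. Hoeffding's inequality and a union bound over queries, keys and blocks give

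$$
\mathbb P^{\rm ref}(E_k)\le2mMN\exp(-m/8).
$$

Define a hybrid law that uses $g$ for queries with $\tau_{k-1}\le i<\min\{\tau_k,\tau_{k-1}+q\}$, and uses $g^{(k)}$ otherwise. Given the keys, this choice is determined before query $i$ is answered. By Lemmas 4(c) and 5, $g=g^{(k)}$ at all queries before $\tau_{k-1}$. The true and hybrid laws therefore agree until $E_k$ is decided, and they give $E_k$ the same probability.

The hybrid and reference laws differ on at most $q$ answers. For each such answer, the two means lie in $[1/4,3/4]$ and differ by at most $\delta$. The corresponding likelihood ratio has conditional second moment at most $1+16\delta^2/3$ under the reference law. Hence the full likelihood ratio has second moment at most $(1+16\delta^2/3)^q\le\exp(6)$.

By Cauchy–Schwarz, $\mathbb P(E_k)\le\exp(3)\,\mathbb P^{\rm ref}(E_k)^{1/2}$. Since $N\le\delta^{-1}$ and $M\le\delta^{-3}$,

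$$
\mathbb P(\tau_N\le M)\le\exp(3)\,\delta^{-3}\sqrt{2m}\,\exp(-m/16)\le1/10 ,
$$

where the last step uses (8). ∎

### C.3 Embedding into an MDP

**Lemma 7.** *Let $\alpha\in[1/2,1]$, $H\ge2$ and $\nu\in(0,1]$. Assume (8) and*

$$
512B^7(\nu/H)^\alpha\le\delta^{2\alpha-1}. \tag{9}
$$

*Put $r=\delta/(4B\sqrt\nu)$ and $f(\omega)=1/2+\delta g(\omega/r)$. There are a policy class satisfying Assumption 2 and, for each choice of keys, an MDP with the following properties.*

*(a) Assumption 1 holds, $J$ is differentiable, and $\inf f\le J(\omega)\le J^*=\sup f$.*

*(b) $|J(\omega)-f(\omega)|\le\delta\big(B+N/(2B)\big)$.*

*(c) If $g$ is $(1/B)$-steep at $\omega/r$, then $\|\nabla J(\omega)\|\ge2\sqrt\nu$.*

*(d) For any learner with $T\le HN/(40\delta^2)$, the point $\hat\omega/r$ holds key $N$ with probability at most $1/5$.*

*Proof.* **Construction.** Actions lie in $\mathbb R^d$. In every state, $\pi_\omega$ plays $a=\omega+\sqrt d\,\xi$, where $\xi$ has independent standard logistic coordinates. The coordinates of the score are $d^{-1/2}\tanh(\xi_i/2)$, and the Hessian of the log-density has norm at most $1/(2d)$. So Assumption 2 holds.

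Let $j_*\ge0$ be the least integer with $B^22^{-j_*}\le r$. If $j_*\ge1$, then $2^{j_*}\le8B^3\sqrt\nu/\delta$. In all cases, (8) gives $j_*\le m$.

The state stores the last $4^{j_*}$ actions and a bit $y$, all initially zero. The reward is $y$. Let $\bar a_j$ be the mean of the latest $4^j$ stored actions, and define

$$
\tilde\omega=\bar a_0+\sum_{j=1}^{j_*}\Pi_j(\bar a_j-\bar a_{j-1}),
$$

where $\Pi_j$ projects onto the Euclidean ball of radius $B^22^{-j}$ about the origin. A transition first stores the new action. Then, with probability $2/H$, it *refreshes* $y$ to a Bernoulli variable with mean $f(\tilde\omega)$. Otherwise $y$ is unchanged.

Once all stored actions come from $\pi_\omega$, we have $\tilde\omega=\omega+\zeta$, where the law of $\zeta$ does not depend on $\omega$. In that case,

$$
\mathbb E\|\bar a_j-\omega\|^2\le4d^24^{-j},\qquad \mathbb E\|\bar a_j-\bar a_{j-1}\|^2\le36d^24^{-j}.
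$$

If no projection is active, then $\tilde\omega=\bar a_{j_*}$. Chebyshev's inequality therefore gives

$$
\mathbb P(\|\zeta\|\ge r)\le\frac{(36j_*+4)d^2}{B^4}\le\frac1{4B^2}. \tag{10}
$$

**Proof of (a).** We verify Assumption 1 with $J(\omega)=\mathbb E f(\omega+\zeta)$. Start from any state, and let $c_t=|\mathbb Ef(\tilde\omega_t)-J(\omega)|$, where $\tilde\omega_t$ is the estimate after $t\ge1$ actions.

Couple this run with one whose initial memory is drawn from $\pi_\omega$, using the same new actions. The terms of $\tilde\omega_t$ with $4^j\le t$ agree in the two runs. The other terms differ in total by at most

$$
\sum_{j:\,4^j>t}2B^22^{-j}\le4B^2/\sqrt t .
$$

Since $f$ is $4B^2\sqrt\nu$-Lipschitz, $c_t\le16B^4\sqrt{\nu/t}$. Also, $c_t=0$ for $t\ge4^{j_*}$.

The reward bit satisfies

$$
|\mathbb Ey_t-J(\omega)|\le(1-2/H)\,|\mathbb Ey_{t-1}-J(\omega)|+(2/H)\,c_t .
$$

Unrolling and summing gives

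$$
n|J_n(\omega;s)-J(\omega)|\le H/2+\sum_{1\le t<n}c_t . \tag{11}
$$

The last sum vanishes if $j_*=0$. Otherwise it is at most

$$
32B^4\sqrt\nu\,\sqrt{\min\{n,4^{j_*}\}}
\le32B^4\sqrt\nu\;n^{1-\alpha}\,2^{j_*(2\alpha-1)}
\le256B^7\nu^\alpha\delta^{1-2\alpha}n^{1-\alpha}
\le H_n/2 ,
$$

by (9). For $n\ge H$, we have $H\le H_n$, so (11) proves Assumption 1. For $n<H$, the assumption holds because $e_n>1$.

The right side of (11) is bounded in $n$. So Assumption 1 also holds with exponent one and a larger constant, and Theorem 1 shows that $J$ is differentiable. Finally, no policy earns more than $\sup f$, and repeating a single action $a$ earns $f(a)$. Hence $J^*=\sup f$.

**Proof of (b).** The quantity $|f(\omega+\zeta)-f(\omega)|$ is at most $\delta B$ when $\|\zeta\|<r$, and at most $2\delta BN$ always. Now apply (10).

**Proof of (c).** Take forward difference quotients of $f$ at $\omega+\zeta$ in the steep direction. If $\|\zeta\|<r$, they are at least $\delta/(rB)$ for small steps. They are always at least $-\delta B/r$. Fatou's lemma and (10) give

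$$
\|\nabla J(\omega)\|\ge\frac\delta r\Big(\frac3{4B}-\frac1{4B}\Big)=2\sqrt\nu .
$$

**Proof of (d).** The keys affect a transition only at a refresh. The whole interaction can thus be simulated with one query of Lemma 6 per refresh, at the point $\tilde\omega/r$. The expected number of refreshes is $2T/H\le M/10$. So fewer than $M$ occur with probability at least $9/10$. In that case, append $\hat\omega/r$ as a final query. Otherwise, stop the simulation after $M$ queries. Lemma 6 gives the bound $1/10+1/10$. ∎

### C.4 Sample Complexity Lower Bounds

*Proof of Theorem 4.* Take $\omega_0=0$. In each part, we show that the learner fails whenever $\hat\omega/r$ does not hold key $N$. Lemma 7(d) then gives failure probability at least $4/5$ on average over the keys, and hence for some choice of keys.

For (i) and (ii), take $m=\lceil C'\Lambda\rceil$ with a large constant $C'=C'(\alpha)$, and put

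$$
\delta_0=\big(512B^7(\nu/H)^\alpha\big)^{1/(2\alpha-1)} .
$$

For the values of $\nu$ chosen below, every $\delta\ge\delta_0$ satisfies (9) and the second condition in (8). Since $\alpha/(2\alpha-1)\ge1$, we also have $\delta_0\le\Lambda^{\mathcal O(1)}\nu$.

**Part (i).** Use $g^{\rm st}$ with $\nu=\epsilon$ and $\delta=\delta_0$. Let $N$ be the largest power of two with $2BN\delta\le\Delta$. It exists because $\epsilon\Lambda^C\le\Delta$. Then (8) holds, and Lemma 7(a) gives $J^*-J(\omega_0)\le\Delta$.

By Lemmas 5 and 7(c), $\|\nabla J(\omega)\|^2\ge4\epsilon$ unless $\omega/r$ holds key $N$. The budget in Lemma 7(d) is

$$
\frac{HN}{40\delta^2}\ge\frac{\Delta H}{160B\delta_0^3}\ge\Lambda^{-C}\Delta H(H/\epsilon)^\mu .
$$

**Part (ii).** Use $g=g^{\rm gl}$ with $\Delta=20m\epsilon$ and $\sqrt\nu=20\Delta/\kappa$. Let $N$ be the largest power of two with $5\epsilon/N\ge\delta_0$, and set $\delta=5\epsilon/N<2\delta_0$. The condition $\epsilon\Lambda^C\le1$ ensures $\Delta\le1$, $\nu\le1$, $N\ge100B$ and (8).

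The maximum of $g$ is $g_{\max}=W_{h_*}+N/2$. It is attained when the root block equals $L_{h_*}u_N$ and the other blocks vanish. Write $x=\omega/r$ and $X=J^*-J(\omega)$. Lemma 7(a,b) gives

$$
|X-\delta(g_{\max}-g(x))|\le0.02\,\delta N,\qquad\text{where }\delta N=5\epsilon . \tag{12}
$$

Since $g(0)\ge0$, the initial gap is at most $4m\delta N=\Delta$.

To verify Assumption 3, suppose that $\epsilon\le X\le20\Delta=80m\delta N$. By (12), $g(x)\ge-80mN$. As $g$ is $B$-Lipschitz and $B\le N$, we have $g=\Phi_0$ on the unit cube about $x$. There are three cases.

- If $t_{\rm root}(x)<0.9$, then $g$ is $\gamma$-steep at $x$ by Lemma 4(b).
- If $|x_i|\ge L_{(i)}+1$ for some $i$, then $\Phi$ is constant along that coordinate on the cube. The penalty makes $g$ $\gamma$-steep at $x$.
- Otherwise, $g_{\max}-g(x)\le0.1N+\gamma d_0\le0.11N$. Then (12) gives $X\le0.65\epsilon$, a contradiction.

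Lemma 7(c) now gives $\|\nabla J(\omega)\|\ge2\sqrt\nu\ge X/\kappa$, which is Assumption 3.

If $x$ does not hold key $N$, then $\Phi(x)=F_{\rm root}\le W_{h_*}$. By (12), $X\ge0.48\,\delta N>2\epsilon$. The budget in Lemma 7(d) is

$$
\frac{HN}{40\delta^2}=\frac{\epsilon H}{8\delta^3}\ge\Lambda^{-C}\epsilon H(H\kappa^2/\epsilon^2)^\mu .
$$

**Part (iii).** Since $|J_n-J|\le1$, Assumption 1 with exponent $1/2$ implies it for every smaller exponent. So take $\alpha=1/2$ and use $g^{\rm st}$ with $\nu=\epsilon$. Condition (9) no longer involves $\delta$.

Let $m$ be the largest integer with $512(200m^3)^7\le\sqrt{H/\epsilon}$, so that $m\asymp(H/\epsilon)^{1/42}$. Set $N=1$ and $\delta=\exp(-m/C_0)$. For large $H/\epsilon$, condition (8) holds. As in part (i), the learner fails unless $\hat\omega/r$ holds key $N$. The budget in Lemma 7(d) is at least $\exp(2m/C_0)/20$, which proves the claim. ∎

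## D Proof of Lemmas

*Proof of Lemma 1.* Let $V_0=0$, and for $j\ge1$ define

$$
V_j(s)=j\big(J_j(\omega;s)-J(\omega)\big),\qquad Q_j(s,a)=R(s,a)-J(\omega)+\mathbb E_{s'\sim P(\cdot|s,a)}[V_{j-1}(s')].
$$

Then $V_j(s)=\mathbb E_{a\sim\pi_\omega(\cdot|s)}[Q_j(s,a)]$. By Assumption 1, $|Q_j|\le1+H_n\le2H_n$ for $j\le n$. Along a trajectory of $\tilde\pi$ from $s$, telescoping gives

$$
n\big(\mathbb E_{s,\tilde\pi}[\bar R_n]-J_n(\omega;s)\big)=\sum_{t<n}\mathbb E_{s,\tilde\pi}\big[Q_{n-t}(s_t,a_t)-V_{n-t}(s_t)\big].
$$

Given $s_t$, each summand is the integral of $Q_{n-t}(s_t,\cdot)$ against $\tilde\pi(\cdot|s_t)-\pi_\omega(\cdot|s_t)$. Its absolute value is at most $2H_n\varsigma$. ∎

*Proof of Lemma 2.* By Cauchy's estimate, the $j$th coefficient of $q$ is at most $64\cdot2^{-j}$ in absolute value. Let $\tilde q$ be the truncation of $q$ to degree $\ell_n$. On $[-1,1]$, we have $|q-\tilde q|\le64\cdot2^{-\ell_n}=1/n$, and so $|\tilde q|\le2\varsigma$.

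Bernstein's inequality states that a trigonometric polynomial $S$ of degree at most $\ell$ satisfies $\|S'\|_\infty\le\ell\|S\|_\infty$ (DeVore & Lorentz, 1993, Chapter 4). Apply it once and then twice to $S(\vartheta)=\tilde q(\sin\vartheta)$. The claims follow because $S'(0)=q'(0)$ and $S''(0)=q''(0)$. ∎

*Proof of Lemma 3.* Consider the dyadic subintervals $I$ of $\{0,\dots,n-1\}$. For a singleton, let $Y_{\{t\}}=R_t-J(\omega)$. For $|I|\ge2$, let $Y_I$ be the conditional mean of $\sum_{t\in I}(R_t-J(\omega))$ given the history up to the state $s_{\min I}$. By Assumption 1,

$$
|Y_I|\le v_{|I|},\qquad v_l=\min\{l,H_l\}.
$$

For an interval with halves $I_0$ and $I_1$, put $D_I=Y_{I_0}+Y_{I_1}-Y_I$. Then

$$
n\big(\bar R_n-J(\omega)\big)=Y_{\{0,\dots,n-1\}}+\sum_{j=1}^{\log_2n}\ \sum_{|I|=2^j}D_I .
$$

For fixed $j$, the variables $D_I$, taken in time order, are $n/2^j$ martingale differences bounded by $3v_{2^j}$. By the Azuma–Hoeffding inequality, their sum has $L^p$ norm at most $C\sqrt{pn}\,2^{-j/2}v_{2^j}$. Moreover,

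$$
\frac{v_l}{\sqrt l}=\sqrt H\,\min\big\{(l/H)^{1/2},\ (H/l)^{\alpha-1/2}\big\}.
$$

Since $\alpha>1/2$, the sum of this quantity over all powers of two is at most $C\sqrt H$. Also $v_n\le\sqrt{nH}$. Minkowski's inequality proves the first claim.

For the second claim, $Z_t$ is a martingale with increments of norm at most one, so $\mathbb E\|Z_t\|^2\le t$. Furthermore,

$$
\mathbb E\|Z_{t+1}\|^4\le\mathbb E\big(\|Z_t\|^2+2\langle Z_t,\phi_t\rangle+1\big)^2\le\mathbb E\|Z_t\|^4+6t+1 .
$$

Summing over $t<n$ gives $\mathbb E\|Z_n\|^4\le3n^2$. ∎
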